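# Deterministic Controls for Offline Estimation of Controlled Markov Chains: Minimaxity and a Mixing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a deterministic logging policy can identify a controlled Markov chain with $d$ states and $k$ controls. The model class consists of all chains that, under uniformly random controls, have return times at most $T$ and mix at geometric rate $\gamma$. Let $\theta=\log k/\log(k/\gamma)$. For fixed $\gamma$, we prove that the best deterministic Markov policy pays an additive cost of $(T\min\{dk,T^\theta\})^\theta$ samples, up to logarithmic factors. The same quantity is the shortest period of such a policy that visits every state-control pair in every model. An open-loop schedule attains the bound, whereas random controls and a deterministic non-Markovian policy avoid the cost. When $T\asymp dk$, the cost is $T^{\theta+\theta^2}$, which exceeds the return time by a power exactly when $\gamma>k^{-(\sqrt5-1)/2}$. The proof uses a dimension-free inequality between the Doeblin and Dobrushin coefficients of matrix products.

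**Keywords:** controlled Markov chains, design of controls, minimax lower bounds, ergodicity coefficients

## 1. Introduction

This paper determines the limits of deterministic control schedules for estimating a finite controlled Markov chain (CMC). A CMC is a process $\{(X_t,a_t)\}$ in which $X_{t+1}$ is drawn from row $X_t$ of the stochastic matrix $M^{(a_t)}$.

Banerjee, Honnappa and Rao (2025), henceforth BHR, bound the sample complexity of estimating these matrices through the return times and mixing coefficients of the logged process. Their headline rates are $d^2k$ under geometric mixing and $d^2k^2$ under weaker mixing. In their Section 4.5 they propose designing the controls, and give an example in which the schedule $1,1,2,2,\dots$ speeds up learning. In their Appendix D.1, for positive matrices, they obtain better return-time bounds for deterministic controls than for randomized ones.

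Both examples use structure that a designer may not know in advance. We therefore ask:

> *If a CMC is easy to learn under random controls, how many samples does the best deterministic schedule need to learn it?*

The answer is a power law whose exponent depends on the mixing rate.

### Contributions.

Let $T$ bound the return times under uniformly random controls, and let $\gamma$ be the geometric mixing rate. Set

$$
\theta=\frac{\log k}{\log(k/\gamma)},\qquad U=\min\{dk,\,T^\theta\},\qquad \Lambda=(TU)^\theta. \tag{1.1}
$$

Logarithmic factors are suppressed in this summary.

1. For every policy of the form $a_t=f_t(X_t)$, we construct a model in which some state-control pair is missed for $\Lambda$ rounds (Theorem 2). If the policy has a shorter period, the pair is missed forever.

2. One open-loop schedule of period $\Lambda$ works for all models at once (Theorem 1). For fixed $\gamma$, this determines the minimax sample complexity of deterministic Markov logging (Theorem 3).

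3. When $T\asymp dk$ and $k$ grows polynomially with $d$, deterministic Markov controls need $d^2k^2$ samples even under geometric mixing. A deterministic non-Markovian policy needs only $d^2k$ (Section 4). In this setting it is the Markov policies that incur the larger of BHR's two rates.

Two principles explain (1.1). First, a schedule of length about $m$ can list every control word of length $\log_k m$. To defeat it, a model must remember longer words, which costs a factor $\gamma^{\log_k m}$ in probability. Second, the model must store information about the schedule in its rows. It has $dk$ rows, but only about $T^\theta$ of them can be addressed by past controls and still be visited once every $T$ rounds. Solving $m=TU\gamma^{\log_k m}$ gives $m=\Lambda$.

### Related Literature.

We discuss three lines of work.

**Estimation of Markov chains:** Wolfer and Kontorovich (2021) obtain minimax rates for uncontrolled ergodic chains. Work following BHR treats transition densities (Banerjee, Rao and Honnappa 2025), central limit theorems and the bootstrap (Su et al. 2025, 2026). These papers take the logging policy as given. Active estimation, as in Gu et al. (2026), lets the policy adapt to the data. We optimize over policies that see only the clock and the current state.

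**Universal sequences:** The closest results concern traversal of labelled graphs, which have noiseless transitions ($\gamma=1$) and open-loop controls. Aleliunas et al. (1979) obtain universal sequences by a union bound over graphs. Borodin, Ruzzo and Tompa (1992) prove a lower bound $\Omega(d^2k^2)$ for $k$-regular graphs on $d$ vertices, where $3\le k\le d/3-2$. The order $d^2k^2$ is therefore not new at the noiseless endpoint. Our contributions are the exact dependence on $\gamma$, the extension to state feedback, and the matching schedule for stochastic models. A direct union bound over such models would pay for $d^2k$ parameters, whereas ours pays for $U$. For probabilistic automata, Bienvenu et al. (2025) prove asymptotic equidistribution along normal sequences.

**Ergodicity coefficients:** The Doeblin deficiency is submultiplicative and dominates the Dobrushin coefficient (Chestnut and Lladser 2010, Makur and Singh 2023). Lemma 1 is a converse for products that preserves the exponential rate. We have not seen it stated elsewhere.

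### Outline.

Section 2 gives notation and the inequality between mixing coefficients. Section 3 states the assumptions and main theorems, with proof sketches. Section 4 contains applications, and Section 5 lists open questions. Complete proofs are in the appendices.

## 2. Preliminaries

*Notations.* The states are $[d]=\{1,\dots,d\}$ and the controls are $[k]$, with $k\ge2$. Measures are row vectors, $|\mu|$ is the total mass of $\mu$, and $e_s$ is the $s$-th unit vector. Inequalities between vectors are entrywise, and $\operatorname{osc}g=\max g-\min g$. For a word $w=w_1\cdots w_n$ of controls, put $M^w=M^{(w_1)}\cdots M^{(w_n)}$; the empty word gives the identity. Finally, $\bar M=k^{-1}\sum_l M^{(l)}$.

**Definitions.** A sample of size $m$ is $X_0,a_0,\dots,a_{m-1},X_m$. Let $N_s^{(l)}$ count the times $t<m$ with $(X_t,a_t)=(s,l)$. The *empirical estimator* $\hat M^{(l)}(s,\cdot)$ is the empirical law of the states that follow these visits. For $q\in\{1,\infty\}$, the loss of an estimator is

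$$
\ell_q=\max_{s,l}\big\|\hat M^{(l)}(s,\cdot)-M^{(l)}(s,\cdot)\big\|_q .
$$

We write $d_1=d$ and $d_\infty=1$.

*Uniform controls* are drawn uniformly from $[k]$, independently of the past. A policy is *deterministic Markov* if $a_t=f_t(X_t)$ for fixed maps $f_t:[d]\to[k]$. It is *open-loop* if every $f_t$ is constant, and it has *period* $p$ if $f_{t+p}=f_t$ for all $t$.

### 2.1 Mixing Coefficients

For a stochastic matrix $K$, define its *floor*, *Dobrushin coefficient* and *Doeblin deficiency* by

$$
\underline K(y)=\min_x K(x,y),\qquad
\operatorname{dob}K=\max_{x,x'}\|K(x,\cdot)-K(x',\cdot)\|_{TV},\qquad
\operatorname{def}K=1-|\underline K|.
$$

We use the standard facts that $\operatorname{dob}$ is submultiplicative and that $\operatorname{osc}(Kg)\le\operatorname{dob}K\cdot\operatorname{osc}g$. Directly from the definition,

$$
\underline{KK'}\ge\underline{K'}\qquad\text{and}\qquad \underline{KK'}\ge\underline K\,K'. \tag{2.1}
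$$

A matrix with a small Dobrushin coefficient can have deficiency one. The next lemma, proved in Appendix C.1, shows that this cannot persist in a product.

**Lemma 1.** *For stochastic matrices $K$ and $K'$,*

$$
\operatorname{def}(KK')\le \operatorname{dob}K\cdot\operatorname{def}K'+\operatorname{def}K\cdot\operatorname{dob}K'.
$$

*Consequently, a product of $n\ge1$ matrices with Dobrushin coefficients at most $\gamma$ has deficiency at most $n\gamma^{n-1}$.*

## 3. Empirical Estimation under Deterministic Controls

Let $\mathcal M(T,\gamma)$ be the class of models $(M^{(1)},\dots,M^{(k)})$ satisfying the following two assumptions.

**Assumption 1 (Return time).** Under uniform controls, for every initial state and every pair $(s,l)$, the expected number of rounds up to and including the first visit to $(s,l)$ is at most $T$.

**Assumption 2 (Geometric mixing).** Any two of the $dk$ rows $M^{(l)}(s,\cdot)$ are within total variation distance $\gamma$. This is vacuous when $\gamma=1$.

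**Remark 1.** These are BHR's Assumptions 2 and 4, imposed on uniform controls for every initial law, with $\gamma=1-1/\mathbb C_\Delta$ and up to an additive constant in $T$. Indeed, under a fully supported initial law, their coefficient $\bar\eta_{0,1}$ is the largest distance between two rows. Conversely, our Assumption 2 gives $\bar\eta_{i,j}\le\gamma^{j-i}$ under every Markov policy.

Under Assumption 1, $\bar M$ is irreducible; let $\pi$ be its stationary law. By Kac's formula, the mean return time to $(s,l)$ under uniform controls is $k/\pi(s)$. Hence

$$
\pi(s)\ge k/T\qquad\text{for all }s. \tag{3.1}
$$

**Conventions.** Fix $\gamma_0\in(0,1)$. Unless stated otherwise, the positive constants $c$, $C$ and $d_0$ depend only on $\gamma_0$, and $c,C$ may change between occurrences. Throughout, $T$ is an integer and

$$
\gamma_0\le\gamma\le1,\qquad d\ge d_0,\qquad 8dk\le T\le k^{d/4}.
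$$

By (3.1), the class is empty when $T<dk$. The definition of $\theta$ gives

$$
\gamma^{\log_k x}=x^{1-1/\theta},\qquad k^{1/\theta}=k/\gamma,\qquad k^{1-\theta}\le1/\gamma. \tag{3.2}
$$

For $\gamma<1$, let $H$ be the least integer with $H\ge\log_2T$ and $H\gamma^H\le1/(32T)$. For fixed $\gamma$, this is $O(\log T)$. For $\varepsilon,\delta\in(0,1)$, put

$$
n_*=\big\lceil 2\varepsilon^{-2}\big(d_q+\log(4d^2k/\delta)\big)\big\rceil.
$$

**Theorem 1.** *There are periodic open-loop schedules, depending only on $(d,k,T,\gamma)$, with the following properties for every model in $\mathcal M(T,\gamma)$ and every initial state.*

*(a) If $\gamma<1$, one schedule has period at most $CH^{10}\Lambda$. Under it, the empirical estimator satisfies $\mathbb P(\ell_q>\varepsilon)\le\delta$ whenever*
$$m\ge C\,(H^2Tn_*+H^{10}\Lambda).$$

*(b) For every $\gamma\le1$, another schedule has period at most $CT^2\log^4T$. Under it, the same conclusion holds whenever*
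$$m\ge C\,(Tn_*\log T+T^2\log^4T).$$

*Both schedules visit every pair infinitely often almost surely.*

### 3.1 Sketch of Proof of Theorem 1

For (a), we find a short list of words $w$ over which the floor $\underline{M^w}(s)$ averages at least $c\pi(s)/H$, for every model and state.

**STEP 1.** Half of the list enumerates all short words. This handles the states whose floor is already substantial after a short word.

**STEP 2.** By Lemma 1, any other state is reached with substantial probability through a set of only about $U$ rows.

**STEP 3.** We replace these rows by small random samples. This gives a small family of test functions, which contraction allows us to truncate at a low level.

**STEP 4.** The other half of the list is chosen to pass all these tests at once.

Part (b) uses finite stacks of successor states instead. The full proofs are in Appendices B.1 and B.2.

### 3.2 Minimax Sample Complexity

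**Theorem 2.** *Fix a deterministic Markov policy and an integer $m\le c\Lambda/(\log_kT)^2$. There are an initial state, a pair $(s,l)$ and two models in $\mathcal M(T,\gamma)$ such that:*

1. *the models differ only in row $(s,l)$, where their $\|\cdot\|_\infty$ distance is $\gamma$;*
2. *under both models, $N_s^{(l)}=0$ almost surely.*

*Hence, for $\varepsilon<\gamma/2$, every estimator has $\mathbb P(\ell_q>\varepsilon)\ge1/2$ under one of the two models. If the policy has period at most $m$, then almost surely the pair is never visited.*

The remaining term in Theorem 1 is the usual statistical cost. Its proof is in Appendix C.2.

**Proposition 1.** *Let $\varepsilon\le c$ and $m\le cTd_q/\varepsilon^2$. For every policy, possibly randomized and history dependent, and every estimator, some model in $\mathcal M(T,\gamma)$ and some initial state give $\mathbb P(\ell_q>\varepsilon)>1/4$.*

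Let $m_{\rm det}$ be the least $m$ for which some deterministic Markov policy and some estimator achieve $\mathbb P(\ell_q>\varepsilon)\le1/4$ for all models in the class and all initial states. Let $p_{\rm det}$ be the least period of a deterministic Markov policy that almost surely visits every pair, again for all models and initial states. Below, $\widetilde\Theta$ hides factors $C(\log T)^C$.

**Theorem 3.** *Let $\varepsilon\le c$. Suppose that either (i) $\gamma\le1-1/\log T$, or (ii) $T\le C_0dk$, in which case the constants may also depend on $C_0$. Then*

$$
p_{\rm det}=\widetilde\Theta(\Lambda),\qquad
m_{\rm det}=\widetilde\Theta\Big(\frac{Td_q}{\varepsilon^2}+\Lambda\Big).
$$

*Both orders are attained by an open-loop schedule with the empirical estimator.*

Condition (i) covers every fixed $\gamma<1$ once $d$ is large. Condition (ii) requires no mixing.

### 3.3 Sketch of Proof of Theorem 2

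**STEP 1.** The model consists of a tree with about $U$ exits, followed by a combination lock in the sense of Moore (1956). At every step the chain restarts with probability at least $1-\gamma$.

**STEP 2.** For each starting time, the policy determines the exit it would take and the code it would try. We give the lock the least frequently tried code, and close the exits that ever precede this code.

**STEP 3.** Half of the exits remain open, so uniform controls still satisfy Assumption 1.

The full proof is in Appendix B.3, and Theorem 3 is deduced in Appendix B.4.

## 4. Applications

### 4.1 Randomized and non-Markovian controls

The *rotor policy* plays the controls $1,2,\dots,k,1,2,\dots$ on successive visits to each state. It is deterministic but not Markov. The next result, proved in Appendix C.3, adapts the telescoping argument of Holroyd and Propp (2010) to random transitions.

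**Proposition 2.** *For every model in $\mathcal M(T,\gamma)$ and every initial state, the empirical estimator satisfies $\mathbb P(\ell_q>\varepsilon)\le\delta$ in each of the following cases:*

1. *the controls are uniform and $m\ge32Tn_*$;*
2. *the controls follow the rotor policy, $\gamma<1$, and $m\ge72H^2Tn_*$.*

For fixed $\gamma<1$, either randomness or memory therefore removes the term $\Lambda$.

### 4.2 A threshold in the mixing rate

Let $T\asymp dk$, with $k$, $\gamma$ and a small $\varepsilon$ fixed, and let $d\to\infty$. For the entrywise loss $\ell_\infty$, Theorem 3 gives

$$
p_{\rm det}=T^{\theta+\theta^2+o(1)},\qquad m_{\rm det}=T^{\max\{1,\ \theta+\theta^2\}+o(1)}.
$$

Uniform controls need $T^{1+o(1)}$ samples. Determinism thus has a polynomial price exactly when $\theta>(\sqrt5-1)/2$, that is, when $\gamma>k^{-(\sqrt5-1)/2}$. With two controls, the exponents are as follows.

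| $\gamma$ | $0.5$ | $0.6516\ldots$ | $0.9$ | $1$ |
|---|---|---|---|---|
| Exponent of $p_{\rm det}$ | $0.75$ | $1$ | $1.62\ldots$ | $2$ |
| Exponent of $m_{\rm det}$ | $1$ | $1$ | $1.62\ldots$ | $2$ |

In particular, a schedule of bounded period, such as $1,1,2,2,\dots$, cannot serve the whole class for any fixed $\gamma>0$.

### 4.3 Controlled Markov chains with many controls

Since $\theta-1\ge1-1/\theta$, (3.2) gives $x^\theta\ge x\gamma^{\log_kT}$ for $1\le x\le T$. Applying this to $T$ and $U$ yields

$$
\gamma^{3\log_kT}\,Tdk\le\Lambda\le Tdk. \tag{4.1}
$$

Suppose that $T\asymp dk$, that $k\ge d^{a}$ for a fixed $a>0$, and that $\gamma<1$ is fixed. Then $\log_kT$ is bounded and $\Lambda\asymp d^2k^2$. For the loss $\ell_1$,

$$
m_{\rm det}=\widetilde\Theta\big(d^2k/\varepsilon^2+d^2k^2\big),
$$

whereas uniform controls and the rotor policy need only $\widetilde\Theta(d^2k/\varepsilon^2)$ samples.

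## 5. Conclusions

We have determined, up to logarithmic factors, the sample complexity and shortest period of deterministic Markov logging at every fixed geometric mixing rate. The powers of the logarithms have not been optimized. Two questions remain.

**Slow mixing with rare states.** When $\gamma$ is very close to one and $T\gg dk$, our bounds do not match. At $\gamma=1$ they place $p_{\rm det}$ between $Tdk$ and $T^2$, up to logarithms.

**Explicit schedules.** Theorem 1 uses the probabilistic method. We do not know an efficient deterministic construction with the optimal period.

## Appendix A. Technical Lemmas

**Lemma 2.** *Let $Y_1,\dots,Y_n\in[0,\beta]$ be adapted, and let $\eta\in(0,1/2]$ and $x>0$. With probability at least $1-e^{-x}$,*

$$
\sum_tY_t\ge(1-\eta)\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]-\frac{\beta x}{2\eta}.
$$

*In particular, let $\mathcal G$ be a finite family of $[0,\beta]$-valued functions on words of a fixed length. For every $R\ge1$, some list of $R$ words satisfies*

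$$
\frac1R\sum_{w\text{ in the list}}G(w)\ge\frac12\mathbb E_wG-\frac{\beta\log(2|\mathcal G|)}R\qquad\text{for all }G\in\mathcal G, \tag{A.1}
$$

*where $\mathbb E_w$ averages over a uniform word.*

*Proof.* With $\lambda=2\eta/\beta$, we have $e^{-\lambda y}\le1-\lambda(1-\eta)y$ on $[0,\beta]$. Hence the exponential of $\lambda\sum_t\big((1-\eta)\mathbb E[Y_t\mid\mathcal F_{t-1}]-Y_t\big)$ has mean at most one, and Markov's inequality applies. For (A.1), take independent uniform words, $\eta=1/2$, and a union bound. ∎

**Lemma 3.** *Under any policy, the empirical estimator satisfies $\mathbb P\big(\ell_q>\varepsilon,\ \min_{s,l}N_s^{(l)}\ge n_*\big)\le\delta/2$.*

*Proof.* Fix $(s,l)$ and $S\subset[d]$. Let $Z$ be the estimated minus the true probability of $S$ in this row. By Hoeffding's lemma, applied at each visit, $\exp\big(N_s^{(l)}(4uZ-2u^2)\big)$ has mean at most one for $u>0$. Thus

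$$\mathbb P\big(Z>u,\ N_s^{(l)}\ge n_*\big)\le e^{-2n_*u^2}.$$

For $q=1$, take $u=\varepsilon/2$ and sum over all $S$. For $q=\infty$, take $u=\varepsilon$ and sum over singletons and their complements. Then sum over the $dk$ pairs. ∎

Call a list of words of common length $L$ *$\alpha$-covering* if, for every model in $\mathcal M(T,\gamma)$ and every pair $(s,l)$, the average over the list of

$$
\min_x\mathbb P\big((s,l)\text{ is visited while }w\text{ is played}\mid X_0=x\big)
$$

is at least $\alpha$.

**Lemma 4.** *Play an $\alpha$-covering list of total length $p$ cyclically. Then $\mathbb P(\ell_q>\varepsilon)\le\delta$ for $m\ge\max\{p,\,8Ln_*/\alpha\}$, and every pair is visited infinitely often almost surely.*

*Proof.* The completed periods contain at least $m/(2L)$ words. Their conditional probabilities of visiting a given pair sum to at least $m\alpha/(2L)$. By Lemma 2, with probability at least $1-\delta/2$, all counts are at least

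$$m\alpha/(4L)-\log(2dk/\delta)\ge n_*.$$

Lemma 3 gives the first claim. Letting $m\to\infty$ and then $\delta\to0$ gives the second. ∎

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1(a)

For $d_0$ large we have $T\ge k/\gamma$, so $U\ge k$. With a large constant $C_1$, set

$$
R=\big\lceil(C_1H^9TU/k)^\theta\big\rceil,\qquad
i=\lfloor\log_kU\rfloor-1,\qquad
j=\min\{H,\lfloor\log_kR\rfloor\}.
$$

Since $R\ge T^\theta\ge U$ and $H\ge\log_2T$, we have $0\le i<j\le H$. If $U=T^\theta$, then (3.2) gives $T\gamma^i\le\gamma^{-2}U$. In either case of the minimum defining $U$,

$$
k^{i+1}\le U,\qquad \min\{dk,\,T\gamma^i\}\le\gamma^{-2}U. \tag{B.1}
$$

We construct two lists, each of $R$ words of length $2H$, with the following property:

> **(P)** For every model and every state $s$, the average of $\underline{M^w}(s)$ over one of the two lists is at least $\pi(s)/(32H)$.

This suffices. Merge the lists and follow each word by each of the $k$ controls in turn. By (3.1), the resulting $2Rk$ words of length $2H+1$ are $\alpha$-covering with $\alpha=1/(64HT)$. By (3.2), their total length is at most $CH^{10}\Lambda k^{1-\theta}\le CH^{10}\Lambda$. Lemma 4 then proves (a).

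To prove (P), fix a model and a state $s$. Let $\phi_n$ be the average of $\underline{M^w}$ over all words of length $n$, and put $\rho_n=\pi-\phi_n$. Averaging (2.1) and the inequality $\underline{M^w}\le\pi M^w$ gives

$$
0\le\rho_{n+1}\le\rho_n,\qquad \rho_{n+1}\le\rho_n\bar M. \tag{B.2}
$$

Put $\Delta=\min\{1,H\gamma^{i-1}\}$. By Lemma 1, $\operatorname{def}M^w\le\Delta$ for every word of length $i$; for $i=0$ this is trivial. In particular, $|\rho_i|\le\Delta$.

**STEP 1 (Short words).** Let the last $j$ letters in the first list run through $[k]^j$ as evenly as possible. Each suffix occurs at least $R/(2k^j)$ times. By (2.1), the average floor at $s$ is at least $\phi_j(s)/2$. This proves (P) unless

$$
\phi_j(s)<\frac{\pi(s)}{16H}, \tag{B.3}
$$

which we assume from now on. Since $\phi_H(s)\ge\pi(s)-\gamma^H\ge\pi(s)/2$, condition (B.3) forces $j<H$. Hence

$$
\gamma^j\le\gamma^{-1}R^{1-1/\theta}. \tag{B.4}
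$$

**STEP 2 (Reduction to few rows).** Let $B=\{y:\rho_i(y)>\pi(y)/(4H)\}$. By (3.1), $k|B|\le4HT\Delta$. Also $k|B|\le dk$, so (B.1) gives

$$
k|B|\le U':=4\gamma^{-3}H^2U. \tag{B.5}
$$

Obtain $P^{(l)}$ and $\bar P$ from $M^{(l)}$ and $\bar M$ by setting the rows outside $B$ to zero. For $n\ge i$, the part of $\rho_n$ outside $B$ is at most $\pi/(4H)$. Thus (B.2) implies

$$
\rho_{n+1}\le\rho_n\bar P+\frac{\pi}{4H}\qquad(n\ge i).
$$

Put $\bar A=\rho_i-\rho_{i+1}$. Using $\pi\bar P\le\pi$, we deduce

$$
\rho_j\le\rho_i\bar P^{\,j-i}+\frac{j-i}{4H}\,\pi,\qquad
\rho_i\bar P^{\,r}\le\bar A\bar P^{\,r}+\rho_i\bar P^{\,r+1}+\frac{\pi}{4H}\quad(r\ge0).
$$

Apply the second inequality for $r=j-i,\dots,H-1$ to obtain

$$
\rho_j\le\sum_{r=j-i}^{H-1}\bar A\bar P^{\,r}+\rho_i\bar P^{H}+\frac\pi4. \tag{B.6}
$$

By (B.3), $\rho_j(s)\ge3\pi(s)/4$. At most $H$ terms precede $\pi/4$ in (B.6), so one of them is at least $\pi(s)/(2H)$ at $s$. Let $r\in[j-i,H]$ be its exponent.

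For $u\in[k]^{i+1}$, let $u'$ be $u$ without its first letter, and define

$$
A_u=\begin{cases}\underline{M^u}-\underline{M^{u'}},&r<H,\\ \rho_i,&r=H.\end{cases}
$$

In both cases $A_u\ge0$ and $|A_u|\le\Delta$. In the first case the average of $A_u$ is $\bar A$. For a word $w$ of length $2H$, write its last $i+1+r$ letters as $uv$, with $v$ of length $r$, and set $F(w)=(A_uP^v)(s)$. Then

$$
\mathbb E_wF\ge\frac{\pi(s)}{2H},\qquad \underline{M^w}(s)\ge F(w)-\gamma^H\quad\text{for every }w. \tag{B.7}
$$

The first inequality is the choice of $r$. For $r<H$, the second follows from (2.1), which gives $\underline{M^w}\ge\underline{M^u}M^v\ge A_uP^v$. For $r=H$, it follows from $F(w)\le\max_xM^v(x,s)\le\underline{M^v}(s)+\gamma^H$.

**STEP 3 (Sampling and truncation).** We approximate $F$ by Maurey's empirical method (Pisier 1981). Let $\omega$ consist of the following independent draws.

- For each $u$, let $\tilde A_u=\Delta e_y$ with probability $A_u(y)/\Delta$, and $\tilde A_u=0$ with the remaining probability.
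- For each $n\le r$ and each pair $(x,l)$, let $\tilde M_n^{(l)}(x,\cdot)$ be the empirical law of $\kappa=\lceil C_2H^3\rceil$ draws from $M^{(l)}(x,\cdot)$.

Let $\tilde P_n^{(l)}$ be $\tilde M_n^{(l)}$ with the rows outside $B$ set to zero, and define

$$
F_\omega(w)=\big(\tilde A_u\tilde P_1^{(v_1)}\cdots\tilde P_r^{(v_r)}\big)(s)\in[0,1].
$$

By independence, $\mathbb E_\omega F_\omega(w)=F(w)$.

Fix $w$. Let $\psi$ be column $s$ of the product of the last $j-i$ matrices among $\tilde M_1^{(v_1)},\dots,\tilde M_r^{(v_r)}$. Then

$$
F_\omega(w)\le\Delta\max\psi\le\min\psi+\Delta\operatorname{osc}\psi. \tag{B.8}
$$

Since $\mathbb E_\omega\min\psi\le\min\mathbb E_\omega\psi$, (B.3) gives

$$
\mathbb E_w\mathbb E_\omega\min\psi\le\phi_{j-i}(s)\le\phi_j(s)<\frac{\pi(s)}{16H}.
$$

To bound $\operatorname{osc}\psi$, multiply the matrices from right to left. At each step the current vector $g$ is independent of the next matrix $\tilde M$, whose mean $M$ has Dobrushin coefficient at most $\gamma$. By Hoeffding's inequality,

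$$
\mathbb P\Big(\|(\tilde M-M)g\|_\infty>\frac{\gamma}{2H}\operatorname{osc}g\Big)\le2d\exp\Big(-\frac{\kappa\gamma^2}{2H^2}\Big).
$$

Outside this event, $\operatorname{osc}(\tilde Mg)\le\gamma(1+1/H)\operatorname{osc}g$. Because $d\le T\le2^H$, a large $C_2$ makes the total failure probability at most $1/(16HT)$. If no step fails, then $\operatorname{osc}\psi\le e\gamma^{j-i}$.

Set $\beta=eH\gamma^{j-1}\ge\Delta e\gamma^{j-i}$ and $G_\omega=\min\{F_\omega,\beta\}$. By (B.8), truncation lowers the mean by at most $\pi(s)/(16H)+1/(16HT)\le\pi(s)/(8H)$. Hence

$$
\mathbb E_\omega\mathbb E_wG_\omega\ge\frac{\pi(s)}{4H}. \tag{B.9}
$$

**STEP 4 (One list for all models).** The numbers $i,j,\Delta,\beta,\kappa$ do not depend on the model. The function $G_\omega$ is therefore determined by $s$, $r$, $B$, the vectors $\tilde A_u$, and the draws in the rows of $B$. By (B.1) and (B.5), all such functions belong to one model-independent family $\mathcal G$ with

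$$
\log(2|\mathcal G|)\le\log(2dH)+(U'+U+\kappa HU')\log(d+1)\le CH^7U.
$$

Choose the second list to satisfy (A.1) for $\mathcal G$. By (B.4), the definition of $R$, and (3.1), a large $C_1$ gives

$$
\frac{\beta\log(2|\mathcal G|)}R\le CH^8UR^{-1/\theta}\le\frac{Ck}{C_1HT}\le\frac{\pi(s)}{32H}.
$$

Now average (A.1) over $\omega$, and use $F\ge\mathbb E_\omega G_\omega$ together with (B.7) and (B.9). The average of $\underline{M^w}(s)$ over the second list is at least

$$
\frac{\pi(s)}{8H}-\frac{\pi(s)}{32H}-\gamma^H\ge\frac{\pi(s)}{16H}.
$$

This proves (P). ∎

### B.2 Proof of Theorem 1(b)

We use a truncated form of the sampling array of Billingsley (1961), which BHR also employ.

Let $L=2T\lceil\log_2(8d)\rceil$, and consider uniform controls. By Markov's inequality, each stretch of $2T$ rounds visits a given pair with conditional probability at least $1/2$. From any initial state, the pair is therefore missed for $L$ rounds with probability at most $1/(8d)$.

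For a pair $z=(x,l)$, put $\pi_z=\pi(x)/k$. Start at $z$ and stop at the first return to $z$ at or after time $L$. This takes at most $L+T$ rounds in expectation. By Wald's identity and Kac's formula, the expected number of visits to $z$ in the first $L$ rounds is at most $\pi_z(L+T)$.

Set $n_z=\lceil2\pi_z(L+T)\rceil$ and $J=\lceil\log_2(8d^2k)\rceil$. By Markov's inequality and the strong Markov property, from any initial state, $z$ is visited more than $Jn_z$ times in $L$ rounds with probability at most $2^{-J}$.

Let $\omega$ assign to each pair $z$ a stack of $Jn_z$ independent draws from its row. The stacks contain at most $J(2L+2T+dk)\le CT\log^2T$ entries in total. Given an initial state and a word $w\in[k]^L$, simulate the chain by reading successor states from these stacks in order.

Fix a target pair. Let $G_\omega(w)=1$ if, for each of the $d$ initial states, the simulation visits the target before it requests a missing entry. Otherwise let $G_\omega(w)=0$. Each simulation starts from the tops of the stacks. Until it requests a missing entry, it has the law of the true chain. Consequently,

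$$
\mathbb E_\omega G_\omega(w)\le\min_x\mathbb P(\text{the target is visited while }w\text{ is played}\mid X_0=x),
$$

and a union bound gives $\mathbb E_\omega\mathbb E_wG_\omega\ge1-\tfrac18-d^2k\,2^{-J}\ge\tfrac34$.

The target and the stacks determine $G_\omega$. These functions thus lie in a model-independent family with $\log(2|\mathcal G|)\le CT\log^3T$. Apply (A.1) with $R=\lceil8\log(2|\mathcal G|)\rceil$ and average over $\omega$. The resulting list is $\frac14$-covering, and its total length is $RL\le CT^2\log^4T$. Lemma 4 finishes the proof. ∎

### B.3 Proof of Theorem 2

**STEP 1 (The states).** Define

$$
D=\lceil2\log_kT\rceil+3,\qquad T_0=\frac{\gamma T}{32D},\qquad
V=\min\Big\{\frac{dk}8,\,T_0^\theta\Big\},\qquad Q=\frac{(T_0V)^\theta}{V}.
$$

We have $D\le2\log_2(T/k)+6$ and $T/k\ge8d_0$, so $T_0/k$ exceeds any prescribed constant when $d_0$ is large. Moreover, $(k/\gamma)^{1/\theta}=k\gamma^{-1-1/\theta}\le Ck$. We may therefore assume $V\ge k/\gamma$. It follows that $Q\ge V^\theta\ge k$.

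Put $h=\lfloor\log_kV\rfloor$, $b=\lfloor V/k^h\rfloor$, $r=\lfloor\log_kQ\rfloor$ and $b'=\lfloor Q/k^r\rfloor$. Then $h,r\ge1$ and $h+r\le2\log_kT$, and

$$
V':=bk^h\in(V/2,V],\qquad Q':=b'k^r\in(Q/2,Q].
$$

Since $T_0\ge cT/D$, $V\ge cU/D$ and $D\le6\log_kT$, the hypothesis on $m$ ensures that

$$
m\le V'Q'/2.
$$

The states are of three kinds.

- **The tree.** At its root $o$, split the controls into $b$ groups, each of size at least $k/(2b)$, with one child per group. Every node at levels $1,\dots,h-1$ has one child per control. An *exit* is a pair consisting of a level-$h$ node and a control. There are $V'$ exits and at most $1+2V/k\le1+d/4$ nodes.
- **The lock.** Its states are $g_0,\dots,g_r$, at levels $h+1,\dots,h+r+1$. There are at most $d/2+1$ of them. At $g_0$, split the controls into $b'$ groups, each of size at least $k/(2b')$. A *code* $(c_0,\dots,c_r)$ consists of one such group followed by $r$ controls. There are $Q'$ codes.
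- **The spare states.** These are all the others. For $d_0\ge16$ there are at least two, say $y_1$ and $y_2$.

Let $\nu$ give mass $1/D$ to $o$ and spread the rest uniformly over the spare states. A pair *advances to $y$* if its row is $\gamma e_y+(1-\gamma)\nu$. Every pair not declared to advance has row $\nu$. All rows dominate $(1-\gamma)\nu$, so Assumption 2 holds. Pairs at levels $0,\dots,h-1$ advance to the corresponding child.

**STEP 2 (Defeating the policy).** For each time $t$, let $E(t)$ be the exit obtained by starting at $o$ and following $f_t,\dots,f_{t+h}$ down the tree. Define the code

$$
\mathrm{code}(t)=\big(\text{group of }f_{t+h+1}(g_0),\ f_{t+h+2}(g_1),\ \dots,\ f_{t+h+r+1}(g_r)\big).
$$

Both depend only on the policy and the layout already chosen. Some code $c^*=(c_0,\dots,c_r)$ equals $\mathrm{code}(t)$ for at most $m/Q'\le V'/2$ times $t<m$. Call the exits $E(t)$ at those times *closed*, and call the others *open*.

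Open exits advance to $g_0$. The state $g_0$ advances to $g_1$ under the controls in $c_0$. For $1\le n<r$, the pair $(g_n,c_n)$ advances to $g_{n+1}$. Finally, the target $(g_r,c_r)$ advances to $y_1$ in the first model and to $y_2$ in the second. This gives claim 1.

Start at $X_0=o$. A state at a positive level can be entered only by advancing from the preceding level. A visit to the target at time $t+h+r+1$ therefore requires that $t\ge0$, that $X_t=o$, that $E(t)$ is open, and that $\mathrm{code}(t)=c^*$. This is impossible for $t<m$, which proves claim 2. If the policy has period at most $m$, then so does $t\mapsto(E(t),\mathrm{code}(t))$, and the visit is impossible for every $t$.

The sample has the same law under both models. No estimate is within $\varepsilon<\gamma/2$ of both, which gives the statement about estimators.

**STEP 3 (Assumption 1).** Under uniform controls, the draws from $\nu$ divide the trajectory into independent, identically distributed excursions. An excursion from a spare state lasts one round. An excursion from $o$ lasts at most $h+r+3\le D$ rounds. The mean length is thus at most $2$. From any initial state, the first draw from $\nu$ occurs within $D\le T/2$ rounds.

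Let $p_z$ be the probability that an excursion contains the pair $z$. By Wald's identity, the expected time to visit $z$ is at most $D+2/p_z$. It suffices to show that $p_z\ge4/T$.

For a spare pair, $p_z\ge1/(2dk)\ge4/T$. For a tree pair, (3.2) gives

$$
p_z\ge\frac{\gamma^h}{2DV'}\ge\frac{V^{-1/\theta}}{2D}\ge\frac1{2DT_0}\ge\frac4T.
$$

For a lock pair, note that uniform controls select each exit with probability at least $1/(2V')$, and that at least $V'/2$ exits are open. Hence

$$
p_z\ge\frac1D\cdot\frac{\gamma^{h+1}}4\cdot\frac{\gamma^r}{2Q'}
\ge\frac{\gamma\,(VQ)^{1-1/\theta}}{8DQ}=\frac{\gamma}{8DT_0}=\frac4T.
$$

Both models therefore belong to $\mathcal M(T,\gamma)$. ∎

### B.4 Proof of Theorem 3

The lower bounds follow from Theorem 2 and Proposition 1. If $\gamma\le1-1/\log T$, then $H\le C\log^2T$, and Theorem 1(a) gives the upper bounds. Otherwise $\gamma^{\log_kT}\ge c$. Under (ii), inequality (4.1) then gives $\Lambda\ge cT^2/C_0$, and Theorem 1(b) applies. ∎

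## Appendix C. Proofs of Propositions and Lemmas

### C.1 Proof of Lemma 1

We first show the weaker inequality

$$
\operatorname{def}(KK')\le\operatorname{dob}K+\operatorname{dob}K'. \tag{C.1}
$$

Fix a row $\mu$ of $K$ and a row $\mu'$ of $K'$, and put $\zeta(y,z)=\min\{K'(y,z),\mu'(z)\}$. The function $\zeta(\cdot,z)$ takes values in $[0,\mu'(z)]$. For every $x$, therefore,

$$
(KK')(x,z)\ge\sum_yK(x,y)\zeta(y,z)\ge\sum_y\mu(y)\zeta(y,z)-\mu'(z)\operatorname{dob}K.
$$

The right side does not depend on $x$. Summing over $z$ and using $\sum_z\zeta(y,z)\ge1-\operatorname{dob}K'$ proves (C.1).

Now let $\xi=\operatorname{def}K$ and $\xi'=\operatorname{def}K'$. If either vanishes, then $KK'$ has identical rows and the claim is trivial. Otherwise write

$$K=\mathbf 1\underline K+\xi K_\circ,\qquad K'=\mathbf 1\underline{K'}+\xi'K_\circ',$$

where $\mathbf 1$ is the all-ones column. The matrices $K_\circ$ and $K'_\circ$ are stochastic, with Dobrushin coefficients $(\operatorname{dob}K)/\xi$ and $(\operatorname{dob}K')/\xi'$. The matrix $KK'-\xi\xi'K_\circ K'_\circ$ has identical rows. Applying (C.1) to $K_\circ K'_\circ$ gives

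$$
\operatorname{def}(KK')=\xi\xi'\operatorname{def}(K_\circ K'_\circ)\le\xi'\operatorname{dob}K+\xi\operatorname{dob}K'.
$$

The bound $n\gamma^{n-1}$ follows by induction, since a single matrix has deficiency at most one. ∎

### C.2 Proof of Proposition 1

This is a standard packing argument, as in Wolfer and Kontorovich (2021) and BHR.

Fix distinct states $s,y_1,y_2$, and let $p=2k/T\le1/(4d)$. Let $\nu$ give mass $p$ to $s$, mass $(1/2-p)/(d-1)\ge1/(2d)$ to every other state, and an additional $1/4$ to each of $y_1$ and $y_2$. Define a family $\mathcal P$ of perturbations of $\nu$ as follows.

- For $q=\infty$, take $\nu+3\varepsilon n(e_{y_1}-e_{y_2})$ for $n=0,1,2,3$.
- For $q=1$, form $n=\lfloor(d-1)/2\rfloor$ disjoint couples of states other than $s$. By the Varshamov–Gilbert bound, there are at least $2^{n/8}$ vectors $\sigma\in\{\pm1\}^n$ at pairwise Hamming distance at least $n/8$. For each, add $5\varepsilon\sigma_i/n$ to the first state of couple $i$ and subtract it from the second.

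In both cases, distinct members of $\mathcal P$ are more than $2\varepsilon$ apart in $\|\cdot\|_q$, and $\log|\mathcal P|\ge\max\{\log4,\,cd_q\}$. Each member has $\chi^2$ divergence, and hence Kullback–Leibler divergence, at most $C\varepsilon^2$ from $\nu$. For $\varepsilon\le c$, every mass changes by a factor within $1\pm\gamma/2$.

Let each of the $k$ rows at $s$ range over $\mathcal P$, and let all other rows equal $\nu$. Assumption 2 holds. Under uniform controls, every pair has conditional probability at least $2/T$ in each round after the first, so Assumption 1 holds too.

Start outside $s$. Under any policy, the expected number of visits to $s$ is at most $mp$. By the chain rule, each of the $|\mathcal P|^k$ sample laws is within divergence $Cmp\varepsilon^2$ of the sample law for the model whose rows all equal $\nu$. Fano's inequality (Tsybakov 2009, Chapter 2) bounds the worst-case error probability below by

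$$
1-\frac{Cmp\varepsilon^2+\log2}{k\log|\mathcal P|}\ge\frac34-\frac{Cm\varepsilon^2}{Td_q}>\frac14. \qquad ∎
$$

### C.3 Proof of Proposition 2

Under uniform controls, each stretch of $2T$ rounds visits a given pair with conditional probability at least $1/2$. The proof of Lemma 4, with $L=p=2T$ and $\alpha=1/2$, gives the first claim.

For the rotor policy, fix a state $s$. Put $\lambda=1-1/H$ and define the column vector $g=\sum_{n\ge0}\lambda^n\bar M^ne_s$. Then

$$
0\le g\le H,\qquad g=e_s+\lambda\bar Mg,\qquad \pi g=H\pi(s).
$$

For $n\ge H$ we have $\bar M^n(x,s)\ge\pi(s)/2$. Hence $\bar Mg\ge H\lambda^{H-1}\pi(s)/2\ge H\pi(s)/6$, and

$$S:=\sum_{t<m}\bar Mg(X_t)\ge mH\pi(s)/6.$$

At each state, all but fewer than $k$ visits belong to complete cycles through the controls. Using $k\le T\pi(x)$, we obtain

$$
\sum_{t<m}M^{(a_t)}g(X_t)\ge S-k\sum_x\bar Mg(x)\ge S-TH\pi(s).
$$

Apply Lemma 2 to the variables $g(X_{t+1})$, with $\beta=H$ and $\eta=1/(2H)$. With probability at least $1-e^{-n_*}\ge1-\delta/(2d)$,

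$$
\sum_{t<m}g(X_{t+1})\ge\Big(1-\frac1{2H}\Big)S-TH\pi(s)-H^2n_*.
$$

The left side is at most $H+N_s+\lambda S$, where $N_s=\sum_lN_s^{(l)}$. Therefore

$$
N_s\ge\pi(s)\Big(\frac m{12}-TH\Big)-2H^2n_*.
$$

For $m\ge72H^2Tn_*$, the rotor rule and (3.1) give, for every $l$,

$$
N_s^{(l)}\ge\frac{N_s}k-1\ge\frac{m}{24T}-H^2n_*-1\ge n_*.
$$

A union bound over $s$ and Lemma 3 complete the proof. ∎

## References

Aleliunas R, Karp RM, Lipton RJ, Lovász L, Rackoff C (1979). Random walks, universal traversal sequences, and the complexity of maze problems. *Proc. 20th FOCS*, 218–223.

Banerjee I, Honnappa H, Rao V (2025). Offline estimation of controlled Markov chains: Minimaxity and sample complexity. *Operations Research*. arXiv:2211.07092.

Banerjee I, Rao V, Honnappa H (2025). Adaptive estimation of the transition density of controlled Markov chains. arXiv:2505.14458.

Bienvenu L, Gimbert H, Pulari S (2025). The Agafonov and Schnorr–Stimm theorems for probabilistic automata. arXiv:2502.12307.

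Billingsley P (1961). Statistical methods in Markov chains. *Ann. Math. Statist.* 32:12–40.

Borodin A, Ruzzo WL, Tompa M (1992). Lower bounds on the length of universal traversal sequences. *J. Comput. System Sci.* 45:180–203.

Chestnut S, Lladser M (2010). Occupancy distributions in Markov chains via Doeblin's ergodicity coefficient. arXiv:1003.2649.

Gu X, Mitra U, Javidi T (2026). κ-Explorer: Minimax active model estimation in MDPs. arXiv:2602.20404.

Holroyd AE, Propp J (2010). Rotor walks and Markov chains. arXiv:0904.4507.

Makur A, Singh J (2023). Doeblin coefficients and related measures. arXiv:2309.08475.

Moore EF (1956). Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press.

Pisier G (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Su Z, Banerjee I, Klabjan D (2025). Central limit theorems for transition probabilities of controlled Markov chains. arXiv:2508.01517.

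Su Z, Banerjee I, Klabjan D (2026). Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.

Tsybakov AB (2009). *Introduction to Nonparametric Estimation*. Springer.

Wolfer G, Kontorovich A (2021). Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli* 27:532–553.
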